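# Agnostic Additive Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive classifier predicts with the sign of a sum of functions, one for each group of variables. The generalization bound for the group sparse additive machine assumes that additive functions approach the Bayes hinge risk. With noisy labels and fully supported inputs, this forces the Bayes rule to depend on one group. We give a polynomial-time algorithm that competes with all additive classifiers under arbitrary label noise. Suppose that each group is divided into finitely many cells, and that the inputs have density at most $\Lambda$ with respect to a product measure. If the best additive classifier has error $\mathrm{opt}$, the algorithm attains error $\mathrm{opt}\cdot\mathrm{polylog}(\Lambda/\mathrm{opt})+\varepsilon$. Neither the approximation factor nor the exponent of the running time depends on the number of groups. No margin, tail or anti-concentration condition is needed. For independent groups the method also selects groups, with a sample size logarithmic in their number.

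## 1 Introduction

Additive models are attractive in high dimensions because the component functions can be nonlinear while the number of parameters grows only linearly with the number of groups. For classification they are usually fitted with the hinge loss, as in additive-kernel support vector machines [8], the sparse additive machine [21], and the group sparse additive machine (GroupSAM) of Chen, Wang, Deng and Huang [7].

The learning rate in [7] rests on an approximation condition (their Assumption C): the excess hinge risk of additive functions must tend to zero. This asks for much more than an additive decision boundary. Proposition 1 shows that, for noisy labels and fully supported inputs, it excludes every boundary that involves two groups. The basic question therefore remains: *if some additive classifier is accurate, can a comparably accurate classifier be found efficiently?*

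We answer this question with the *agnostic additive machine* (AAM). There are two contributions.

- AAM matches the best additive classifier up to a polylogarithmic factor, in fully polynomial time. The components and the label noise are arbitrary, and the groups may be dependent.
- For independent groups, a screening step makes the sample size polynomial in the number of relevant groups and logarithmic in the total number.

The closest work on the same class is by Blais, O'Donnell and Wimmer [5]. For $d$ independent groups with $m$ values each, they obtain error $\mathrm{opt}+\varepsilon$ in time $(md)^{O(1/\varepsilon^4)}$. Error $\mathrm{opt}+\varepsilon$ in polynomial time is considered unattainable even for linear classifiers on the uniform hypercube [9, 13], so some loss must be expected.

Polynomial-time guarantees with such a loss have been proved for *linear* classifiers under specific input distributions. Error $O(\mathrm{opt})+\varepsilon$ is possible for homogeneous halfspaces under isotropic log-concave inputs [3]. On the uniform hypercube, error $\mathrm{opt}^{\Omega(1)}+\varepsilon$ was obtained in [6] and recently improved to $\widetilde O(\mathrm{opt})+\varepsilon$ in [1]. Our theorem reaches the latter accuracy for unknown nonlinear components, arbitrary marginals and dependent groups. Table 1 summarizes the comparison.

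Table 1: Guarantees for additive and linear classification.

| | GroupSAM [7] | Regression [5] | Hypercube [1] | AAM |
|---|---|---|---|---|
| Benchmark | Bayes rule, under Assumption C | all additive rules | linear rules | all additive rules |
| Inputs | compact support | independent groups | uniform bits | dominated by a product |
| Error | Bayes $+\,\varepsilon$ | $\mathrm{opt}+\varepsilon$ | $\widetilde O(\mathrm{opt})+\varepsilon$ | $\widetilde O(\mathrm{opt})+\varepsilon$ |
| Polynomial time | Yes | No | Yes | Yes |

Section 2 defines the algorithm, Section 3 states the bounds, and Section 4 concludes. Complete proofs are in the supplementary material.

## 2 Agnostic additive machine

Let $\mathcal X=\mathcal X^{(1)}\times\dots\times\mathcal X^{(d)}$. The sample $\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$. Write

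$$
\mathcal R(f)=\mathrm{Prob}\{y\ne \mathrm{sgn} f(x)\},\qquad 
\mathrm{opt}=\inf\Big\{\mathcal R(f): f(x)=\sum_{j=1}^d f^{(j)}(x^{(j)})\Big\}.
$$

The following observation explains why we compare with $\mathrm{opt}$ directly.

**Proposition 1** *Suppose that $\rho_{\mathcal X}$ has the same null sets as a product probability measure, and that $\mathrm{Prob}(y=1|x)\notin\{0,\frac12,1\}$ almost everywhere. If a sequence of additive functions has excess hinge risk tending to zero, then the Bayes rule depends on at most one group.*

We make one assumption on $\rho$.

**Assumption A.** There are a known $\Lambda\ge1$ and a product probability measure $\mu$ such that $\rho_{\mathcal X}\le\Lambda\mu$. The measure $\mu$ is either known or is the product of the marginals of $\rho_{\mathcal X}$.

Independent groups have $\Lambda=1$. A bounded density on a unit cube also qualifies, and no lower bound on the density is required.

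Until Corollary 1, each $\mathcal X^{(j)}$ is finite with at most $m\ge2$ elements, called *cells*. Put $M=md$ and identify a point $x$ with its set of $d$ cells. A vector $u$ indexed by cells defines the additive function $u(x)=\sum_{a\in x}u_a$. For a measure $\nu$ and a set $B$ of cells, write

$$\nu_a=\nu\{a\in x\},\qquad \nu[B]=\sum_{a\in B}\nu_a,\qquad N_B(x)=|x\cap B|.$$

Conditioning on $a$ means conditioning on $\{a\in x\}$.

We describe AAM for known $\mu$ and a target error $\varepsilon\le1/2$. With $c_0$ a sufficiently large absolute constant, set

$$
D=\log\frac{16\Lambda}{\varepsilon^2},\quad \gamma=10^{-3},\quad \beta=D^{-c_0},\quad \tau=\beta^{10},\quad \xi=\tau M^{-100},\quad \eta=\xi e^{-D/\gamma}.
$$

**Step A: voting.** Start with $F=0$. Let $\sigma$ put mass $n^{-1}\min\{1,e^{-y_iF(x_i)}\}$ on the $i$-th observation. If its total mass is at most $\varepsilon$, return $F$. Otherwise Steps B and C produce a list of *tests* $\varphi:\mathcal X\to[-1,1]$. Find a test, or the negative of one, with $\int y\varphi\,d\sigma\ge\eta$. Add $\eta\varphi$ to $F$ and repeat. Abort if there is no such test.

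**Step B: regions.** Let $\sigma'$ be the part of $\sigma$ outside the regions found so far for this $\sigma$. While its mass is at least $\varepsilon/2$, construct another region as follows.

Maintain a set $\Omega$ and a product measure $\pi$, initially $\mathcal X$ and $\mu$. Let $\nu$ be the normalized restriction of $\sigma'$ to $\Omega$. There are two moves.

- *Deletion.* If an undeleted cell has $\nu_a<\max\{\pi_a/2,\,1/(4M)\}$, remove the points containing $a$ from $\Omega$, and condition $\pi$ on avoiding $a$. Undeleted cells are called *live*.
- *Failed check.* To *check* a vector $h$ is to verify, by sorting the sample, that
$$
\nu\big\{h(x)\ge \log \mathbb E_\pi e^{h(x)}+t\big\}\le e^{(1-t)/(1+\gamma)}+\xi\qquad\text{for all }t. \tag{1}
$$
If (1) fails at $t$, intersect $\Omega$ with the event in (1), and replace $\pi$ by the product measure proportional to $e^{h(x)}\pi$.

Make all possible deletions and then run Step C. Whenever a check fails, make the corresponding move, delete again, and restart Step C. When Step C finishes, the new region is $\Omega$ minus the earlier regions. The recorded tests, multiplied by the indicator of this region, join the list.

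**Step C: refinement.** This step maintains a space $V$ of additive functions, initially the constants. It uses a *rescaled basis* for $(\nu,V,\alpha)$, which is a basis $\phi=(\phi_1,\dots,\phi_r)$ of $V$ with $\nu\{|\phi|>1\}\le\alpha$, constructed in Lemma 4. Repeat the following round $\lceil M^2/\beta\rceil$ times.

1. Take a rescaled basis $\phi$ for $(\nu,V,\beta)$. Record the tests $\phi_i/\sqrt{1+|\phi|^2}$.
2. Start with $B=\emptyset$ and write $E=\{|\phi|\le1,\ N_B=0\}$. While some live cell $a\notin B$ has $\nu(E|a)<1/2$, add it to $B$. Live cells outside the final $B$ are *retained*. Record the tests $1_E$, $1_E\phi_i$ and $1_E1\{a\in x\}$.
3. Let $\nu'=\nu(\cdot|E)$, with expectation $\mathbb E'$. On vectors supported on retained cells, define
$$
(Tu)_a=\mathbb E'[u(x)|a]-\mathbb E'u(x)-u_a,\qquad \langle u,v\rangle=\sum_a\nu'_au_av_a .
$$
The operator $T$ is self-adjoint. Let $U$ be the span of its eigenvectors with eigenvalue at most $-1/2$. Let $U_0\subset U$ consist of the vectors with $\nu'$-mean zero in every group, and put $V_0=\{c+u(x):c\in\mathbb R,\ u\in U_0\}$.
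4. *Process* each $a\in B$ with $\nu(N_B=1|a)\ge1/2$ as follows. Let $\nu^a=\nu(\cdot\,|\,a\in x,N_B=1)$, and take a rescaled basis $\phi^a$ for $(\nu^a,V_0,1/2)$. Record the tests $1\{a\in x,N_B=1\}\phi^a_i/\sqrt{1+|\phi^a|^2}$, and choose a point $x_a$ with $|\phi^a(x_a)|\le1$. The new $V$ is spanned by the constants and the functions
$$
f-\sum_{a\text{ processed}}f(x_a)1\{a\in x\},\qquad f\in V_0 .
$$

Each round runs the polynomially many checks named in the proofs of Lemmas 2 and 3 and Proposition 3. All of them are computed from the data. Running time is measured in real arithmetic, including exponentials, logarithms and symmetric eigendecompositions.

## 3 Generalization error bound

For an absolute constant $C$, which may change between statements, put

$$\Psi(t)=C\,t\log^C(e\Lambda/t),\qquad \Psi(0)=0.$$

**Theorem 1** *Let Assumption A hold, let $\varepsilon,\delta\in(0,1/2)$, and let $n\ge(md\Lambda/\varepsilon)^C\log(1/\delta)$. Run AAM for a dyadic grid of target errors and choose among the outputs by validation. In time polynomial in $n$, this gives a function $F$ such that*

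$$\mathcal R(F)\le\Psi(\mathrm{opt})+\varepsilon$$

*with confidence $1-\delta$.*

Let $\mathrm{opt}_k$ be the smallest error of an additive classifier that uses at most $k$ groups.

**Theorem 2** *Suppose that the groups are independent. From $n\ge(km/\varepsilon)^C\log(d/\delta)$ observations, one can compute in time polynomial in $n$ and $d$ a function $F$ that, with confidence $1-\delta$, uses $O(k/\varepsilon^4)$ groups and satisfies $\mathcal R(F)\le\Psi(\mathrm{opt}_k)+\varepsilon$.*

Continuous inputs are handled by discretization.

**Corollary 1** *Let Assumption A hold. The following errors are attained with confidence $1-\delta$.*

*(a) Let $\mathcal X^{(j)}\subset[0,1]^{d_0}$. Let $\mathcal F_R$ consist of the additive functions whose components are $\alpha$-Hölder in the maximum norm, with constants summing to at most $R\ge1$. The error is*
$$\Psi\Big(\inf_{f\in\mathcal F_R}\mathrm{Prob}\{yf(x)<1\}\Big)+\varepsilon,$$
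*with time and sample size polynomial in $d,\Lambda,1/\varepsilon,\log(1/\delta)$ and $(4R)^{d_0/\alpha}$.*

*(b) Let $\mathcal X^{(j)}=\mathbb R$, and let $\mathcal F$ consist of the additive functions with monotone components, which include all linear functions. The error is $\Psi(\inf_{f\in\mathcal F}\mathcal R(f))+\varepsilon$, with time and sample size polynomial in $d,\Lambda,1/\varepsilon$ and $\log(1/\delta)$.*

We compare these results with earlier ones.

*1) Compared with additive machines.* For Hölder continuous kernels, $\mathcal F_R$ contains a ball of the group norm $\sum_j\|f^{(j)}\|_{K^{(j)}}$, so part (a) covers such kernel spaces in [7]. Its benchmark counts each margin violation once, however large the violation is. It needs neither a noise exponent nor a condition on the hinge risk. The price is the factor in $\Psi$: we do not obtain Bayes consistency when $\mathrm{opt}>0$.

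*2) Compared with robust linear classification.* The uniform hypercube is the case $m=2$, $\Lambda=1$, with $\mu$ uniform. With many cells, an additive function can hide very large values on rare cells, at many different scales. With dependent groups, its components can also cancel on almost all inputs. Theorem 1 permits both. Unlike [6], it does not return a member of the benchmark class or allow corrupted inputs.

*3) Compared with related techniques.* Boosting a noise-tolerant weak learner follows [15], with the weights of [10]. The rescaled basis is a regularized form of the Tyler and Forster normalizations [20, 12], which were used for noisy halfspaces in [11]. Step B is a density increment argument related to global hypercontractivity [14] and entropic independence [2]. Lemma 2 has the form of a Lasota–Yorke inequality [16]. Erasing and restoring cells resembles expander decoding [19], and the symmetrization behind Theorem 2 is in the spirit of [18].

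**Proof sketch of Theorem 1**

Call a set *quartic* if it is the positivity set of a polynomial of degree at most four in the indicators $1\{a\in x\}$. The proof has two main parts.

**Proposition 2** *With confidence $1-\delta$, throughout every construction of a region, at most $D$ checks fail, $\sigma'(\Omega)\ge e^{-D/\gamma}$, and*

$$\nu(A)\le e^D\pi(A)+\xi\qquad\text{for every quartic set }A. \tag{2}$$

**Proposition 3** *Suppose that (2) holds, no cell can be deleted, and no check fails in Step C. If some additive classifier has $\nu$-error at most $\tau$, then a recorded test satisfies $|\mathbb E_\nu\, y\varphi|>\xi$.*

A failed check increases the density of the data relative to a product measure, and Assumption A limits how often this can happen. If all checks pass, the additive functions whose components nearly cancel lie near a space of dimension $D^{O(1)}$. Suppose also that no test correlates with the labels. Then each round halves the distance from the unknown classifier to $V$, apart from a set of cells of small mass. This cannot continue for long, so a useful test exists. Boosting turns such tests into an accurate classifier.

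## 4 Conclusion

Additive classification is possible in polynomial time under arbitrary label noise, up to a polylogarithmic factor in the error, whenever the inputs are dominated by a product measure. The exponents in our bounds are large, and the output is a vote of tests. It remains open whether one can return an additive function, or obtain a constant factor, in this generality.

# Supplementary Material to "Agnostic Additive Machine"

## 1 Technical proof of Theorem 1

The letters $c,C$ denote absolute constants. We write $X\lesssim Y$ for $X\le D^cY$, where $c$ does not depend on $c_0$. Since $c_0$ is chosen last, any fixed positive power of $\beta$ absorbs such a factor. Put $\theta=1/(1+\gamma)$.

### 1.1 Region estimate

Let $\mathcal C$ be the class of sets

$$A_1\cap A_2\cap A_3\cap\Omega_0\setminus(\Omega_1\cup\dots\cup\Omega_l),\qquad l\le e^{D/\gamma},$$

where each $A_i$ is quartic and each $\Omega_i$ is an intersection of at most $D+2$ halfspaces in the cell indicators. This class has VC dimension $(M\Lambda/\varepsilon)^{O(1)}$. With confidence $1-\delta$, the empirical frequency of every $A\in\mathcal C$ is therefore at most $\Lambda\mu(A)+\eta/2$. We work on this event.

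**Proof of Proposition 2.** Maintain a number $G$, initially $1$, such that $\pi\ge G\mu$ on $\Omega$. A deletion divides $G$ by $1-\pi_a$, and a check failing at $t$ multiplies it by $e^t$. Consider the potential $G\sigma'(\Omega)^{1+\gamma}$, which is initially at least $\varepsilon^2/4$.

A failed check multiplies the potential by more than $e$. A deletion multiplies it by at least

$$\frac{(1-\nu_a)^2}{1-\pi_a}\ge\Big(1-\frac1{4M}\Big)^2,$$

and there are at most $M$ deletions. After $i$ failed checks, the potential is thus at least $e^i\varepsilon^2/8$.

We now use induction over the moves. Each move keeps at least a fraction $\xi$ of the mass, so after the next move $\sigma'(\Omega)\ge\eta$. All deletions together define one halfspace, so $\Omega$ is an intersection of at most $D+2$ halfspaces. For quartic $A$ we get

$$\sigma'(A\cap\Omega)\le(\Lambda/G)\pi(A)+\eta/2 .$$

Taking $A=\mathcal X$ gives $G\sigma'(\Omega)\le2\Lambda$. Hence $e^i\varepsilon^2/8\le2\Lambda\sigma'(\Omega)^\gamma$, which yields $i\le D$ and $\sigma'(\Omega)\ge e^{-D/\gamma}$. Dividing the display by $\sigma'(\Omega)$ and using $G\sigma'(\Omega)\ge\varepsilon^2/8$ gives (2). $\square$

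### 1.2 Spectral estimate

Assume that (2) holds and no cell can be deleted. Let $E$ be any set with $\nu(E)\ge1/2$ such that, for each live cell, $\nu(E|a)$ is either zero or at least $1/2$. The cells of the second kind are retained. The choice $E=\mathcal X$ is allowed. For $\nu'=\nu(\cdot|E)$ and retained $a$,

$$\nu'\le2\nu,\qquad \nu_a/2\le\nu'_a\le2\nu_a,\qquad \pi_a\le4\nu'_a,\qquad \nu'_a\ge1/(8M).$$

Vectors are supported on retained cells, and $\|u\|^2=\langle u,u\rangle$. The definition of $T$ gives

$$\langle u,(I+T)v\rangle=\mathrm{Cov}'(u(x),v(x)).$$

With $\psi(t)=e^{|t|}-1-|t|$, define the Orlicz norm

$$\|u\|_\psi=\inf\Big\{s>0:\sum_a\nu'_a\psi(u_a/s)\le1\Big\}.$$

It satisfies

$$\|u\|/\sqrt2\le\|u\|_\psi\le\max\{\|u\|,\|u\|_\infty\}\le\sqrt{8M}\,\|u\|.$$

Write $\bar u=\mathbb E_\pi u(x)$. If $\|u\|_\psi\le1$, then $|u(x)-\bar u|\le8M^{3/2}$, and independence gives

$$\mathbb E_\pi e^{\pm(u(x)-\bar u)}\le\exp\Big(\sum_a\pi_a\psi(u_a)\Big)\le e^4. \tag{3}$$

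Since $\xi\le M^{-100}$, the additive terms $\xi$ in (1) and (2) contribute $O(1)$ to each tail integral in this subsection.

**Lemma 1** *For every $u$:*

*(a) $\|u(x)-\bar u\|_{L^{50}(\nu')}\lesssim\|u\|_\psi$;*

*(b) $\|Tu\|_\infty\lesssim\|u\|_\psi$;*

*(c) $\mathrm{Var}'(u(x))\lesssim\|u\|^2$, and hence $\|T\|\lesssim1$.*

**Proof.** Let $\|u\|_\psi=1$. By (2) and (3), $\nu'\{|u(x)-\bar u|>t\}\le4e^{D+4-t}+2\xi$. Integration gives (a).

If $A\cap\{a\in x\}$ is quartic, (2) gives $\nu'(A|a)\le4e^D\pi(A|a)+8M\xi$. Given $a$, the function $u(x)-u_a$ is a sum over the other groups. It satisfies (3) around its own $\pi$-mean, which is within $\sqrt8$ of $\bar u$. Therefore

$$\mathbb E'\big[\,|u(x)-u_a-\bar u|\ \big|\ a\big]\lesssim1. \tag{4}$$

Together with (a), this gives (b).

For (c), let $\|u\|=1$ and $S=\{a:|u_a|>1\}$, so that $\nu'[S]\le1$. Part (a) bounds the variance of $(u1_{S^c})(x)$. Applying (4) to $1_S$ gives $\mathbb E'[N_S|a]\lesssim1$. By Cauchy–Schwarz,

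$$\mathbb E'(u1_S)(x)^2\le\sum_{a\in S}\nu'_au_a^2\,\mathbb E'[N_S|a]\lesssim1.\qquad\square$$

The next lemma is the purpose of the checks. Its first coefficient is a small constant, with no factor of $D$.

**Lemma 2** *For any given $u$, one can compute $O(M)$ checks whose success implies*

$$\|Tu\|_\psi\le3\gamma\|u\|_\psi+D^c\|u\|.$$

**Proof.** Normalize $\|u\|_\psi=1$. Check $u$ and $-u$. By (1) and (3), $|\mathbb E'u(x)-\bar u|\le C$.

Order the retained cells by decreasing $(Tu)_a$. For each nonempty initial segment $S$ with $\alpha=\nu'[S]\le2$, check the vector $h$ defined by

$$e^{h_a}=e^{u_a}+(2e^{u_a}+1/\alpha)1_S(a).$$

Since $e^t\le2+2\psi(t)$ and $\pi_a\le4\nu'_a$,

$$\log\mathbb E_\pi e^{h(x)}\le\sum_a\pi_a(e^{h_a}-1)\le\bar u+C.$$

Let $n_t(x)$ count the cells $a\in S\cap x$ with $u(x)-u_a\ge\bar u+t$. If $n_t(x)\ge i\ge1$, use $h_a\ge\log(1/\alpha)$ on one such cell, $h_b\ge u_b+\log3$ on $i-1$ others, and $h_b\ge u_b$ on the rest. This gives

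$$h(x)\ge\bar u+t+\log(1/\alpha)+(i-1)\log3.$$

By (1), $\nu'\{n_t\ge i\}\le C(\alpha e^{-t}3^{-i})^\theta+2\xi$. Sum over $i\le d$, and use $\mathbb E'n_t\le\alpha$ and $1-\theta=\theta\gamma$:

$$\alpha^{-1}\mathbb E'n_t\le\min\big\{1,\ Ce^{-\theta(t-\gamma\log(1/\alpha))}\big\}+2d\xi/\alpha .$$

Integrating over $0\le t\le8M^{3/2}$ shows that, for an absolute constant $C_1$,

$$\alpha^{-1}\sum_{a\in S}\nu'_a(Tu)_a\le C_1+\gamma\log_+(1/\alpha).$$

For $t\ge0$, the set $\{Tu>C_1+\gamma t\}$ is an initial segment. Its mass is at most $2$, since otherwise it would contain an initial segment of mass in $(1,2]$, contradicting the last bound. The same bound then shows that its mass is at most $e^{-t}$. Repeating the argument for $-u$ gives

$$\nu'\big[\{|Tu|>C_1+\gamma t\}\big]\le2e^{-t}.$$

Split $Tu$ into its clipping to $[-C_1,C_1]$ and a remainder. The remainder has $\psi$-norm at most $2\gamma$, because $\int_0^\infty(e^t-1)\,2e^{-2t}dt=1$. The clipped part has $\psi$-norm at most $\gamma+e^{C_1/\gamma}\|Tu\|$, because $\psi(t)\le t^2e^{|t|}$. Lemma 1(c) completes the proof. $\square$

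Lemma 2 applies only to vectors that the algorithm computes. We now deduce statements about all vectors.

**Lemma 3** *Let $P$ be the spectral projection of $T$ onto the eigenvalues of absolute value at least $6\gamma$. After polynomially many successful checks:*

*(a) $\|Pu\|_\infty\lesssim\|Pu\|$ for every $u$;*

*(b) if $u$ is supported on a set $S$ with $\nu'[S]\le\alpha$, then*
$$\mathbb E'\sum_{a,b\in x,\ a\ne b}u_au_b\le(6\gamma+D^c\alpha)\|u\|^2;$$

*(c) $\dim U_0\lesssim1$.*

**Proof.** (a) For each retained $a$, compute a unit vector $u$ in the range of $P$ that maximizes $|u_a|$. Within that range put $u^{(i)}=T^{-i}u$, so that $\|u^{(i)}\|\le(6\gamma)^{-i}$. Apply Lemma 2 to $u^{(2)},\dots,u^{(l+1)}$, where $l=\lceil\log_2M\rceil$. Chaining the inequalities gives

$$\|u^{(1)}\|_\psi\le(3\gamma)^l\sqrt{8M}\,(6\gamma)^{-l-1}+D^c(6\gamma)^{-2}\sum_{i\ge0}2^{-i}\lesssim1.$$

By Lemma 1(b), $|u_a|\le\|Tu^{(1)}\|_\infty\lesssim1$.

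(b) We have $\|Pu\|^2=\langle u,Pu\rangle\le\sqrt\alpha\,\|u\|\,\|Pu\|_\infty$. By (a), $\|Pu\|^2\lesssim\alpha\|u\|^2$. The expectation in (b) equals

$$\langle u,Tu\rangle+(\mathbb E'u(x))^2\le6\gamma\|u\|^2+\|T\|\,\|Pu\|^2+\alpha\|u\|^2,$$

which is the required bound.

(c) Let $r=\dim U_0$, and let $\Phi_a\in\mathbb R^r$ list the values at $a$ of an orthonormal basis of $U_0$. The basis vectors are centered and satisfy $\langle u,Tu\rangle\le-1/2$. Hence

$$\mathbb E'\sum_{a,b\in x,\ a\neq b}\Phi_a\cdot\Phi_b\le-r/2.$$

Split the groups into two parts, and let $\Phi^1(x),\Phi^2(x)$ be the corresponding partial sums. Averaging over a random split shows that some split has $\mathbb E'|\Phi^1\cdot\Phi^2|\ge r/8$.

For a fixed unit $w\in\mathbb R^r$, the coefficient vector of $w\cdot\Phi^2$ has $\psi$-norm $\lesssim1$, by (a). This function has $\nu'$-mean zero, so its $\pi$-mean is $\lesssim1$ in absolute value, by Lemma 1(a).

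Put $Y=\Phi^1\cdot\Phi^2/|\Phi^1|$, with $Y=0$ when $\Phi^1=0$. Under $\pi$ the two partial sums are independent. Conditioning on $\Phi^1$ and using (3) gives $\pi\{|Y|>D^c(1+t)\}\le e^{-t}$. These events are quartic and $|Y|\le8M^{3/2}$, so (2) gives $\mathbb E'Y^2\lesssim1$. Also $\mathbb E'|\Phi^1|^2\lesssim r$, by Lemma 1(c). Cauchy–Schwarz now yields $r\lesssim\sqrt r$. $\square$

In particular, all spaces $V$ and $V_0$ in Step C have dimension $\lesssim1$, whatever the labels are.

### 1.3 Refinement estimate

Additive functions are now considered on the points all of whose cells are live. Put $W=2^{(M/\beta)^4}$.

**Lemma 4** *Let $\tilde\nu$ be a probability measure on the sample, let $V$ be an $r$-dimensional space of additive functions, and let $\alpha\in[\beta,1/2]$. In polynomial time one can compute a basis $\phi$ of $V$ with $\tilde\nu\{|\phi|>1\}\le\alpha$ and the following property. Suppose that*

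$$\Big|\mathbb E_{\tilde\nu}\frac{y\phi_i}{\sqrt{1+|\phi|^2}}\Big|\le\frac{\alpha}{32r^2}\qquad\text{for all }i.$$

*If $v=w\cdot\phi$ satisfies $\sup|v|\le W$ and $\tilde\nu\{yv<-t\}\le\alpha/(64r)$ for some $t\ge1/W$, then $|w|\le32rt/\alpha$.*

**Proof.** Let $\phi^0$ be a basis that is orthonormal for the uniform measure on the points with live cells, and put $\lambda=\alpha/(2r)$. Iterate the map

$$\Gamma(\Sigma)=W^{-4}I+\lambda^{-1}\mathbb E_{\tilde\nu}\frac{\phi^0\phi^{0\top}}{1+\phi^{0\top}\Sigma^{-1}\phi^0},$$

starting from $W^{-4}I+\lambda^{-1}\mathbb E_{\tilde\nu}\phi^0\phi^{0\top}$. The map preserves the semidefinite order and the first step decreases, so every step decreases.

Stop when $\Gamma(\Sigma)\succeq\Sigma/2$. Each earlier step at least halves the determinant. The initial matrix has polynomially bounded norm and all iterates dominate $W^{-4}I$, so there are polynomially many steps. For $\phi=\Sigma^{-1/2}\phi^0$,

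$$\frac\lambda2I-\lambda W^{-4}\Sigma^{-1}\preceq\mathbb E_{\tilde\nu}\frac{\phi\phi^\top}{1+|\phi|^2}\preceq\lambda I .$$

Taking traces gives $\tilde\nu\{|\phi|>1\}\le2\lambda r=\alpha$.

For the last claim we may assume $|w|\ge2t$. Note that $w^\top\Sigma^{-1}w\le\sup|v|^2\le W^2$. The function $\tilde v=v/\sqrt{1+|\phi|^2}$ therefore satisfies $|\tilde v|\le|w|$ and $\mathbb E_{\tilde\nu}\tilde v^2\ge\lambda|w|^2/4$. Hence

$$\frac{\lambda|w|}4\le\mathbb E_{\tilde\nu}|\tilde v|\le\mathbb E_{\tilde\nu}\,y\tilde v+2t+2|w|\,\tilde\nu\{yv<-t\}\le\frac{\lambda|w|}8+2t.\qquad\square$$

**Proof of Proposition 3.** Every threshold function of $M$ Boolean variables has a representation $f^*$ with $|f^*|\ge1$ and coefficients at most $2^{O(M\log M)}$ in absolute value [17]. Choose one for the given classifier. The set $\mathcal N=\{yf^*<0\}$ has $\nu(\mathcal N)\le\tau$.

Suppose that every recorded test has $|\mathbb E_\nu y\varphi|\le\xi$. Then the correlation hypothesis of Lemma 4 holds for $\nu$. It also holds for each $\nu^a$, whose conditioning event has probability at least $1/(8M)$.

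Say that $V$ is *$s$-accurate* if there are $v\in V$ and vectors $g,J$ such that

$$f^*(x)=v(x)+g(x)-\mathbb E_\nu g(x)+J(x),\qquad \sum_a\nu_ag_a^2\le s^2,\qquad \nu[\mathrm{supp}\,J]\le\beta^{5/4}. \tag{5}$$

Initially $V$ is $s_0$-accurate with $s_0=2^{O(M\log M)}$ and $J=0$. We prove the following claim.

*If $V$ is $s$-accurate and $\beta^3/2\le s\le s_0$, then $s\ge\beta^3$ and the next space is $s/2$-accurate.*

Since $s$ falls below $\beta^3$ within the prescribed number of rounds, the claim gives a contradiction. The condition $\sup|v|\le W$ in Lemma 4 is verified at the end.

*(i) Few cells are erased.* After each addition to $B$, check the vector $\log(1+1/\nu[B])1_B$. Suppose that $\nu[B]\le4\beta$ before an addition. Then $\nu(E^c)\le5\beta$, so the new cell has mass at most $10\beta$. Thus $\nu[B]\le14\beta$ afterwards. The check gives $\nu\{N_B\ge i\}\le C(14\beta)^{\theta i}+\xi$, and so

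$$\mathbb E_\nu N_B(N_B-1)\le\beta^{3/2}. \tag{6}$$

Each $a\in B$ has more than half of its mass on points with $|\phi|>1$ or $N_B\ge2$. Summing over $a$ gives $\nu[B]/2\le\beta+\beta^{3/2}$. By induction $\nu[B]\le4\beta$ throughout, and Section 1.2 applies to the final $E$. This argument does not involve the labels.

*(ii) The function $v$ is small on $E$.* By (5), Lemma 1(c) for $\nu$, and Chebyshev's inequality,

$$\nu\{yv<-s/\beta\}\le\tau+\beta^{5/4}+D^c\beta^2.$$

Lemma 4 gives $v=w\cdot\phi$ with $|w|\lesssim s/\beta^2$. In (ii)–(iv) we divide $f^*,v,g,J$ by $L=s/\beta^3$. In these units $\|g\|\le2\beta^3$, and $|v|\le|w|\lesssim\beta$ on $E$.

Restrict all vectors to retained cells. Write the coefficient vector of $v$ as $u_0+z_0$, with $u_0\in U$ and $z_0\perp U$. We claim that

$$\max\{\|z_0\|,\|z_0\|_\infty\}\lesssim\beta. \tag{7}$$

By linearity it suffices to prove the bound $\lesssim1$ for each $\phi_i$. Let $u$ be its coefficient vector, $z$ the projection of $u$ onto $U^\perp$, and $u'=(I+T)u$. Since $|\phi_i|\le1$ on $E$,

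$$\|u'\|_\infty\le2,\qquad \|u'\|^2\le\|I+T\|\,\mathrm{Var}'(\phi_i)\lesssim1.$$

The vector $z+Tz$ is $u'$ minus its projection onto $U$. Hence $\|z\|\le2\|u'\|\lesssim1$, and Lemma 3(a) gives $\max\{\|z+Tz\|,\|z+Tz\|_\infty\}\lesssim1$. Run the checks of Lemma 2 for $z$. They give $\|z\|_\psi\le3\gamma\|z\|_\psi+D^c$. Lemma 1(b) then bounds $\|Tz\|_\infty$, and hence $\|z\|_\infty$. This proves (7).

*(iii) Clipping the coefficients.* Put $q=z_0+g+J$, so that $f^*$ has coefficient vector $u_0+q$. Let $\mathrm{clip}$ denote coordinatewise clipping to $[-1,1]$. By (5) and (7), $\|\mathrm{clip}\,q\|^2\le3\beta^{5/4}$.

Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. Consider the convex function $\Theta(u)=\sum_a\nu'_aH(q_a-u_a)$ on $U$. If $\|u\|=\beta^{1/2}$, then $\|u\|_\infty\le1/2$ by Lemma 3(a), and

$$
\Theta(u)-\Theta(0)\ge-2\langle\mathrm{clip}\,q,u\rangle+\sum_{|q_a|\le1/2}\nu'_au_a^2
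\ge-4\beta^{5/8}\|u\|+(1-D^c\beta^{5/4})\|u\|^2>0 .
$$

So $\Theta$ has a minimizer $u$ with $\|u\|\le\beta^{1/2}$. Put

$$z=\mathrm{clip}(q-u),\qquad J_1=q-u-z,\qquad h(x)=f^*(x)-J_1(x).$$

Optimality gives $z\perp U$. Also $\|z\|\le2\beta^{1/2}$ and $\nu'[\mathrm{supp}\,J_1]\le\|z\|^2$. The coefficient vector of $h$ is $(u_0+u)+z$, and $U$ is invariant under $T$. Therefore

$$\mathbb E'h^2\ge\langle z,(I+T)z\rangle\ge\|z\|^2/2. \tag{8}$$

Let $A=\{a:|z_a|>\beta^{1/4}\}$, so that $\nu'[A]\le4\beta^{1/2}$. Write $h(x)=\chi(x)+(z1_A)(x)$. On $E$,

$$\chi(x)=v(x)+\ell(x)-\mathbb E_\nu g(x),\qquad \ell=z1_{A^c}+u-z_0,$$

and $\max\{\|\ell\|,\|\ell\|_\infty\}\lesssim\beta^{1/4}$.

The vector $\ell-g=J-(q-u)1_A$ is supported on cells of total mass at most $1$. Thus $|\mathbb E'(\ell-g)(x)|\le\|\ell-g\|\lesssim\beta^{1/4}$. Moreover $|\mathbb E'g(x)-\mathbb E_\nu g(x)|\lesssim\beta^3$, by $\nu'\le2\nu$ and Lemma 1(c). It follows that $|\chi|\le\frac1{20}+|\ell(x)-\mathbb E'\ell(x)|$ on $E$. For $Z=\chi^21\{|\chi|>\frac1{10}\}$, Lemma 1(a) now gives

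$$\mathbb E'Z\le C\,\mathbb E'|\ell(x)-\mathbb E'\ell(x)|^{50}\le\tau. \tag{9}$$

*(iv) The clipped function is nearly zero.* Define

$$b(x)=\sum_{a\in x\cap A}|z_a|,\qquad Q(x)=\sum_{a,a'\in x\cap A,\ a\ne a'}|z_a||z_{a'}|\ \ge\ b(x)^2-b(x).$$

Lemma 3(b) gives $\mathbb E'Q\le7\gamma\|z\|^2$. We claim that, on $E$,

$$h^2\le2yh+6\cdot1_{\mathcal N}+16Q+600Z. \tag{10}$$

There are three cases.

- Suppose $b\le3/2$ and $|\chi|\le1/10$. Then $|h|\le1.6$. Either $x$ contains no clipped cell and $h=f^*$, or it contains exactly one. In the latter case the other terms total at most $0.6$ in absolute value, so that cell determines the sign of both $h$ and $f^*$. Thus $yh=|h|$ outside $\mathcal N$, and (10) follows.
- Suppose $b>3/2$. Then $Q\ge b^2/3>3/4$ and $h^2\le2Z+7Q$. Hence $h^2+2|h|\le1+2h^2\le4Z+16Q$.
- Suppose $b\le3/2$ and $|\chi|>1/10$. Then $|h|\le16|\chi|$, so $h^2+2|h|\le600Z$.

On $E$, the function $h$ is the sum of $w\cdot\phi$, a constant of size at most $M$, and an additive function with coefficients of size at most $2$. The tests in item 2 of Step C therefore give $|\mathbb E'yh|\le CM\xi\le\tau$.

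Take expectations in (10), and use (8) and (9). We obtain $\mathbb E'h^2\le C\tau+224\gamma\,\mathbb E'h^2$. In the original units, this gives

$$\mathbb E'h^2\le C\tau L^2,\qquad\|z\|^2\le C\tau L^2,\qquad\nu[\mathrm{supp}\,J_1]\le C\tau. \tag{11}$$

Since $|h|=|f^*|\ge1$ with $\nu'$-probability at least $1/2$, (11) forces $L\ge1$. That is, $s\ge\beta^3$.

*(v) Restoring the erased cells.* A vector that is constant on the retained cells of each group satisfies $Tu=-u$. So $U$ is the sum of $U_0$ and the space of these vectors. Each such vector defines a constant function plus a combination of indicators of cells in $B$. Consequently there are $f\in V_0$ and numbers $c_a$ such that, on all points with live cells,

$$f^*(x)=f(x)+z(x)-\mathbb E_\nu z(x)+J_1(x)+\sum_{a\in B\cap x}c_a. \tag{12}$$

Put $t=\beta s$. Let $\mathcal N'$ be the union of $\mathcal N$, the points meeting $\mathrm{supp}\,J_1$, and the points with $|z(x)-\mathbb E_\nu z(x)|>t$. By (11) and Lemma 1(c),

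$$\nu(\mathcal N')\lesssim\tau+\tau L^2/t^2\lesssim\beta^2.$$

Call $a\in B$ *good* if it is processed and $\nu^a(\mathcal N')\le1/(128\dim V_0)$. The conditioning events of the measures $\nu^a$ are disjoint and have probability at least $\nu_a/2$. So the processed cells that are not good have total mass $\lesssim\beta^2$. By (6), the unprocessed cells have total mass at most $2\beta^{3/2}$.

For good $a$, (12) gives $y(f+c_a)\ge-t$ on the support of $\nu^a$, outside $\mathcal N'$. Lemma 4 and $|\phi^a(x_a)|\le1$ give $|f(x_a)+c_a|\lesssim t$. Define

$$v_{\rm new}=f-\sum_{a\text{ processed}}f(x_a)1\{a\in x\},\qquad g_{\rm new}=z+\sum_{a\text{ good}}\big(f(x_a)+c_a\big)1_{\{a\}} .$$

The norm of $g_{\rm new}$ in (5) is $\lesssim\sqrt\tau L+t\lesssim\beta s$, and so is at most $s/2$. After adding a constant to $v_{\rm new}$, the remaining terms of (12) form a vector supported on $\mathrm{supp}\,J_1$ and the cells of $B$ that are not good. This support has mass at most $\beta^{5/4}$. Hence the new space is $s/2$-accurate.

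It remains to bound $v$ and $f+c_a$ by $W$. Identity (5) bounds $v$ in terms of $f^*,g,J$. Identity (12) bounds $f$ on the points with only retained cells. This also bounds its coefficients, because they are centered in each group. Evaluating (12) at a point whose only cell in $B$ is $a$ then bounds $c_a$. Thus these quantities, and the new $J$, are at most $(M/\beta)^{O(1)}$ times $s_0+\sup|f^*|+\|J\|_\infty$. Over $\lceil M^2/\beta\rceil$ rounds they stay below $W$. $\square$

### 1.4 Proof of Theorem 1

If $\mu$ is the unknown product of the marginals, estimate every cell probability within $1/M$, add $1/M$ to each estimate, and normalize within groups. The resulting product measure $\hat\mu$ satisfies $\mu\le(1+1/d)^d\hat\mu$. We may therefore assume that $\mu$ is known, at the cost of replacing $\Lambda$ by $e\Lambda$.

First suppose that $\mathrm{opt}\le\tau\varepsilon/4$. With confidence $1-\delta$, an optimal additive classifier has empirical error at most $\tau\varepsilon/2$. In each iteration of Step A, the regions are disjoint and carry $\sigma$-mass at least $\varepsilon/2$. On one of them this classifier has $\nu$-error at most $\tau$. Propositions 2 and 3 give a test with $|\int y\varphi\,d\sigma|\ge\xi e^{-D/\gamma}=\eta$, so the algorithm does not abort.

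Let $\kappa(t)=e^{-t}$ for $t\ge0$ and $\kappa(t)=1-t$ for $t<0$. Its derivative is $1$-Lipschitz, and the weights of $\sigma$ are $-\kappa'(y_iF(x_i))/n$. Each update lowers $n^{-1}\sum_i\kappa(y_iF(x_i))$ by at least $\eta^2/2$. There are thus at most $2/\eta^2$ updates. Each uses at most $e^{D/\gamma}$ regions, with at most $D$ restarts per region. The running time is polynomial.

At termination, the empirical mean of the ramp loss $\min\{1,(1-yF)_+\}$ is at most $\varepsilon$. Every test can be written as

$$\varphi=\int_0^1\big(1\{\varphi>t\}-1\{-\varphi>t\}\big)\,dt,$$

and these level sets belong to $\mathcal C$. So $F$ lies in $4/\eta$ times the absolutely convex hull of the indicators of $\mathcal C$. The Rademacher bound for a bounded $1$-Lipschitz loss [4] gives, with confidence $1-\delta$,

$$\mathcal R(F)\le\varepsilon+\frac C\eta\sqrt{\frac{\mathrm{VC}(\mathcal C)}n}+C\sqrt{\frac{\log(1/\delta)}n}\le2\varepsilon .$$

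For general $\mathrm{opt}$, use the targets $\varepsilon'=2^i\varepsilon\le1/2$, and replace aborted outputs by a constant. The condition just used reads

$$\mathrm{opt}\le\tfrac14\varepsilon'\log^{-10c_0}(16\Lambda/\varepsilon'^2).$$

Unless the asserted bound exceeds $1$, it holds for some target $\varepsilon'\le\varepsilon+\Psi(\mathrm{opt})$. Validation on an independent part of the sample adds at most $\varepsilon$. Rescaling $\varepsilon$, $\delta$ and $C$ completes the proof. $\square$

## 2 Proofs of the remaining results

### 2.1 Proof of Theorem 2

Put $s_j^2=\mathrm{Var}(\mathbb E[y|x^{(j)}])$ and $\vartheta=\varepsilon^2/\sqrt k$. Independence gives $\sum_js_j^2\le1$. The map $(u,v)\mapsto u^2/v$ is Lipschitz on $\{|u|\le v\}$. Hence empirical cell averages estimate every $s_j^2$ within $\vartheta^2/4$ from the stated number of observations. Select the groups whose estimate is at least $\vartheta^2/2$. At most $4/\vartheta^2$ groups are selected, and every other group has $s_j\le\vartheta$.

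Let $G=\mathrm{sgn}\sum_jf^{(j)}$ attain $p=\mathrm{opt}_k$, and let $S$ be the set of its groups that were not selected. Obtain $x'$ from $x$ by resampling the groups in $S$. We show that

$$\Delta:=\mathrm{Prob}\{G(x)\ne G(x')\}\le C\big(p\log(e/p)+\varepsilon^2\big). \tag{13}$$

For $j\in S$ put $w_j=f^{(j)}(x^{(j)})-f^{(j)}(x'^{(j)})$. If possible, choose $s>0$ with $\sum_j\mathbb E\min\{1,w_j^2/s^2\}=16$. Otherwise the sum is below $16$ for all $s$, and we choose $s$ smaller than every nonzero value of the $|w_j|$. Define

$$g(x)=\mathbb E\Big[\sum_{j\in S}\mathrm{clip}(w_j/s)\ \Big|\ x\Big].$$

This is a sum of independent centered terms bounded by $1$, with variance at most $16$. Cauchy–Schwarz and Bernstein's inequality give

$$\mathbb E\,Gg\le\mathbb E\,yg+2\,\mathbb E\,|g|1\{y\ne G\}\le4\sqrt k\,\vartheta+Cp\log(e/p).$$

For a lower bound, condition on the groups outside $S$ and on the unordered pairs $\{x^{(j)},x'^{(j)}\}$, $j\in S$. The signs of the nonzero $w_j$ are then independent and uniform. With $X=\sum_jw_j$, we have $G(x)=\mathrm{sgn}(c+X/2)$ and $G(x')=\mathrm{sgn}(c-X/2)$ for a fixed $c$. Each sign has nonnegative correlation with $G(x)$.

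If $|w|\ge s$, then $\min\{1,|w_j|/s\}\ge|w_j|/|w|$. Under the conditioning we therefore get

$$\mathbb E\,G(x)\sum_j\mathrm{clip}(w_j/s)\ge\frac{\mathbb E\,G(x)X}{|w|}=\frac{\mathbb E\,|X|1\{G(x)\ne G(x')\}}{|w|}\ge\frac{\mathrm{Prob}\{G(x)\ne G(x')\}}{\sqrt2}.$$

The last step uses that the indicator is nondecreasing in $|X|$, together with Khintchine's inequality $\mathbb E|X|\ge|w|/\sqrt2$. If $|w|<s$, the left side is still nonnegative. Hence

$$\sqrt2\,\mathbb E\,Gg\ge\mathrm{Prob}\{G(x)\ne G(x'),\ |w|\ge s\}.$$

For the second choice of $s$, the right side equals $\Delta$. For the first choice, the triangle inequality gives $\sum_j\mathbb E[\min\{1,w_j^2/s^2\}\,|\,x]\ge4$ for every $x$. Chernoff's bound then gives $\mathrm{Prob}\{|w|<s\,|\,x\}\le e^{1-4(1-1/e)}<1/4$.

Now fix the groups outside $S$, and let the less likely value of $G$ have probability $q\le1/2$. The probability of disagreement is at most $2q$. The probability of disagreement together with $|w|\ge s$ is at least $q/4$. So the right side above is at least $\Delta/8$, and (13) follows.

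Fixing suitable values for the groups in $S$ gives an additive classifier on the selected groups with error at most $p+\Delta$. Apply Theorem 1 to these groups, with fresh observations and $\Lambda=1$. Enlarging $C$ and rescaling $\varepsilon$ gives the stated bound. $\square$

### 2.2 Proof of Corollary 1

Assumption A is preserved when each group is replaced by its cell in a partition.

(a) Use cubes of side at most $(2R)^{-1/\alpha}$. Evaluating each component at a fixed point of each cell changes $f\in\mathcal F_R$ by at most $1/2$. The discretized problem therefore has $\mathrm{opt}\le\mathrm{Prob}\{yf(x)<1\}$, and Theorem 1 applies.

(b) Put $l=\lceil\Lambda d/\varepsilon^2\rceil$. Partition the $j$-th line into intervals, each of which is a single point or has mass at most $1/l$ under the $j$-th marginal of $\mu$. Quantiles provide such a partition. If $\mu$ is unknown, the points and gaps of a preliminary sample of size $O(l\log(ld/\delta))$ do so with confidence $1-\delta$.

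Replace the coordinates by representatives of their intervals, one at a time. Given the other coordinates, a classifier from $\mathcal F$ is constant on all but at most one interval of the current coordinate. Each replacement thus changes it with $\mu$-probability at most $1/l$. Its error increases by at most $\Lambda d/l\le\varepsilon^2$ in total, and Theorem 1 applies. $\square$

### 2.3 Proof of Proposition 1

For almost every $x$, the conditional hinge risk is convex and has the Bayes value $f_c(x)\in\{-1,1\}$ as its unique minimizer. A subsequence of the additive functions therefore converges to $f_c$ almost everywhere, and hence almost everywhere for the product measure.

Fix a group $j$, and write $x=(u,v)$ with $u=x^{(j)}$. The identity

$$f(u,v)+f(u',v')=f(u,v')+f(u',v)$$

holds for additive $f$ and passes to the limit almost everywhere. Thus $f_c(u,v)=f_1(u)+f_2(v)$. A sum of two independent nonconstant random variables cannot be supported on two points. So $f_c$ depends either on group $j$ alone or not on group $j$ at all. Since $j$ was arbitrary, the proposition follows. $\square$
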